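# Bouligand Differentiability at Broken Extremals in Parametric Optimal Control of Semilinear Parabolic Equations

Claude

*Autonomous unpublished manuscript*

Dependence on a parameter from a Banach space is studied near a control that may jump between competing minimizers of a nonconvex Hamiltonian. The control sets are compact, the switching function may depend on the state, and the switching surface may change its topology. The standing hypotheses are pointwise nondegeneracy of the minimizers, transversality outside a negligible set, and a Hardy type inequality for the cost of switching. Under these hypotheses and quadratic growth, all asymptotically optimal families are Bouligand differentiable if and only if an accessory problem with a surface control is uniformly well posed. The states and adjoint states are differentiated in $L^2$, and the moving jump in a dual norm. Quadratic growth is characterized by a second order condition, and it yields a uniform second order expansion of the value function.

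*Keywords:* Parametric optimal control, semilinear parabolic equations, broken extremals, nonconvex Hamiltonian, Bouligand differentiability

*Mathematics Subject Classification:* 49K40, 49K20, 49K30

## 1. Introduction

Sensitivity of control constrained problems is well understood as long as a small perturbation changes the optimal control by a uniformly small amount. For semilinear parabolic equations with a scalar control and box constraints, Malanowski and Tröltzsch [15] proved Lipschitz stability in $L^\infty$ under a coercivity condition (AC). Malanowski [14, Theorem 5.1] showed that (AC) also makes the solutions differentiable in $L^s$, $s<\infty$, in the following sense. Related estimates in $L^\infty$ are given in [11].

**Definition 1.1.** A map $\phi$ between normed spaces is *B-differentiable* (Bouligand differentiable) at $h_0$ if $\phi(h_0+g)=\phi(h_0)+\phi'(g)+o(\|g\|)$ for some positively homogeneous map $\phi'$. ◊

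The Hamiltonian in [14] need not be convex in the control. If it is not, an optimal control may jump from one of its minimizers to another. A perturbation then moves the jump, and this change is not small in $L^\infty$. The branch constructed in [14] keeps the jump fixed. In Example 5.7, (AC) holds and that branch is constant, whereas the globally optimal state has a nonzero derivative.

For ODEs, the second order theory of such *broken extremals* is well developed; see [17] and, for recent results, [1]. For PDEs, the closest work is the following.

- Strong local solutions are studied in [2, 3] under quadratic growth in $L^2$, which excludes ties between minimizers of the Hamiltonian.
- Christof and Wachsmuth [8, 9] obtained a surface term in the second variation, and measure-valued directional derivatives, for bang-bang problems. They use a $C^1$ switching function and a weak* continuous Hessian.
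- Extensions to other control costs and to differentiability of the signum map are given in [19, 20]. Sufficient conditions for bilinear bang-bang problems are given in [7], and shape Hessians for parabolic problems in [16].

This paper extends the theorem of [14] to broken extremals, with general nonlinear coupling of state, control and parameter. The coupling produces a self-interaction of the switching surface through the heat kernel. Where a phase appears, vanishes or pinches off, this term has the same scaling as the surface term, so it cannot be treated as a lower order perturbation.

Under the structural hypotheses (H1)–(H3) and quadratic growth, the principal Theorem 5.2 gives a necessary and sufficient condition for B-differentiability and identifies the differential. The hypotheses exclude singular controls and switching along a whole time slice. Since a nonconvex problem need not have a solution, the theorem is stated for asymptotically optimal controls, which always exist. For exact solutions and transversal switching, Theorem 5.5 gives differentiability of the states in the uniform norm. Corollary 5.6 recovers the differentiability result of [14] as the case without switching. Existence and uniqueness of exact solutions are not asserted in general.

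Several ideas are borrowed. Measuring growth by the excess of the Hamiltonian follows the theory in [17], and separating small from large control variations follows [2]. Representing a moving jump by a surface measure follows [8, 9]. The use of approximate solutions comes from the directional theory of [4, 5]. Lemma 4.1 is a concentration-compactness argument in the spirit of [13].

## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$. Put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $X=(x,t)$. Let $Ay=-\sum D_j(a_{ij}D_iy)$, with conormal derivative $\partial_\nu$. Let $G$ be an open ball centered at $h_0$ in a Banach space $H$. For $h\in G$ we consider the problem

$$
(\mathrm P_h)\qquad \text{minimize }\ \mathcal J(u,h)=\int_Q\psi(X,y,u,h)\,dX
$$

subject to

$$
y_t+Ay+a(X,y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y+b(X,y,h)=0\ \text{ on }\Sigma,\qquad y(0)=0,
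$$

$$
u\in\mathcal U:=\{u\text{ measurable}\mid u(X)\in U(X)\text{ a.e.}\}.
$$

The following assumptions hold throughout.

**(A1)** $\Gamma$ is of class $C^{2,\alpha}$, $A$ is uniformly elliptic, and $a_{ij}=a_{ji}\in C^{1,\alpha}(\overline\Omega)$.

**(A2)** Each $f\in\{a,b,\psi\}$ is measurable in $X$, and $f,f_y,f_u$ are Fréchet differentiable in $(y,u,h)$. For bounded $(y,u)$, these functions and their derivatives are bounded and uniformly continuous in $(y,u,h)$, uniformly in $X$. Moreover, $a_y,b_y\ge0$.

**(A3)** $U$ is a measurable multifunction whose values are nonempty compact subsets of a fixed ball in $\mathbb R^l$.

Compared with [14], (A2) makes the uniform bounds explicit and asks for continuity of the derivatives in $h$. The state equation has a unique weak solution, which is continuous and bounded independently of $(u,h)$; see [6].

We use the parabolic distance $|X-X'|=\max\{|x-x'|,|t-t'|^{1/2}\}$, with balls $B(X,r)$. Let $m$ be the sum of Lebesgue measure on $Q$ and surface measure on $\Sigma$, and put $Y=L^2(m)$. Then $m(B(X,r))\le cr^{N+1}$, where $c$ denotes a generic positive constant. On $\Sigma$ we set $a:=b$ and $\psi:=0$, and we extend controls by zero. The Hamiltonian is

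$$
\mathcal H^p(X,y,u,h)=\psi(X,y,u,h)-p(X)\,a(X,y,u,h).
$$

Let $k(X,X')$ be the Neumann heat kernel of $A$, extended by zero for $t\le t'$. It is continuous on $\overline Q\times\overline Q$ off the diagonal, and for $t>t'$ (see [10, Section 3.2] and [12])

$$
0\le k(X,X')\le c(t-t')^{-N/2}e^{-|x-x'|^2/(c(t-t'))}\le c|X-X'|^{-N}. \tag{2.1}
$$

Put $K\nu(X)=\int k(X,X')\,d\nu(X')$, and let $K^*$ have the transposed kernel. The state $y$ and the adjoint state $p$ of $(u,h)$ satisfy

$$
y=-K\big(a(y,u,h)m\big),\qquad p=K^*\big(\mathcal H^p_y(y,u,h)m\big). \tag{2.2}
$$

For $\lambda$ in a bounded subset of $L^\infty(m)$, the operators $z\mapsto z+K(\lambda zm)$ have uniformly bounded inverses on $L^s(m)$, $1\le s\le\infty$. Indeed, by (2.1) and Schur's test, the operator with kernel $e^{-R(t-t')}k$ has small norm for large $R$. The same applies to $K^*$.

For signed measures on $\overline Q$ define

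$$
\mathcal I(\nu,\nu')=\iint|X-X'|^{-N}d|\nu|(X)\,d|\nu'|(X'),\qquad \mathcal I(\nu)=\mathcal I(\nu,\nu).
$$

For a set $M$, we write $\mathcal I(M)=\mathcal I(1_MdX)$.

**Lemma 2.1.** *The following statements hold, also with $K^*$ in place of $K$.*

*(i) $\mathcal I(\nu,\nu')^2\le c\,\mathcal I(\nu)\mathcal I(\nu')$, $\ |\nu|(\overline Q)^2\le c\,\mathcal I(\nu)$, and $\mathcal I(fm)\le c\|f\|_Y^2$.*

*(ii) $\|K\nu\|_Y^2\le c\,\mathcal I(\nu)$. If $\nu_n\to\nu$ weakly\* and $\mathcal I(\nu_n)\le c$, then $K\nu_n\to K\nu$ in $Y$.*

*(iii) If $|\nu|(B(X,r))\le Lr^{N+1}$ for all balls, then $\int_{B(X,\eta)}|X-X'|^{-N}d|\nu|(X')\le cL\eta$. For fixed $L$, the corresponding functions $K\nu$ form a relatively compact subset of $C(\overline Q)$.* ◊

**Proof.** Up to constant factors, $|X-X'|^{-N}$ equals $\int_0^\infty|B(X,r)\cap B(X',r)|\,r^{-2N-3}dr$. Hence

$$
\mathcal I(\nu,\nu')\asymp\int_0^\infty\!\!\int_{\mathbb R^{N+1}}|\nu|(B(Z,r))\,|\nu'|(B(Z,r))\,dZ\,\frac{dr}{r^{2N+3}}. \tag{2.3}
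$$

The pairs with $|X-X'|\le\eta$ are already controlled by the radii $r\le4\eta$. The Cauchy–Schwarz inequality gives the first estimate in (i). The second holds because $Q$ is bounded, and the third follows from Schur's test.

Write $k=k_\eta+k^\eta$, where $k_\eta$ is continuous, $0\le k^\eta\le k$, and $k^\eta=0$ for $|X-X'|\ge\eta$. Then $k^\eta\le c\eta^{1/2}|X-X'|^{-N-1/2}$. Summation over dyadic annuli gives

$$
\int|Z-X|^{-N-1/2}|Z-X'|^{-N-1/2}dm(Z)\le c|X-X'|^{-N}.
$$

Thus the part of $K\nu$ due to $k^\eta$ has squared $Y$-norm at most $c\eta\,\mathcal I(\nu)$. The part due to $k_\eta$ converges uniformly under weak* convergence, and $\mathcal I$ is weakly* lower semicontinuous. This proves (ii).

The estimate in (iii) also follows by dyadic summation. It shows that the functions $K\nu$ are uniformly within $cL\eta$ of a bounded equicontinuous family. □

Let $(y,p)$ and $(y',p')$ correspond to $(u,h)$ and $(u',h')$. Subtracting the equations (2.2), we get

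$$
\begin{aligned}
\|y'-y\|_\infty+\|p'-p\|_\infty&\le c\sup_X\int_Q\frac{|u'-u|(X')}{|X-X'|^N}dX'+c\|h'-h\|\\
&\le c\|u'-u\|_{L^{N+2}}+c\|h'-h\|.
\end{aligned} \tag{2.4}
$$

If $h'=h$, then also $\|y'-y\|_{L^1(m)}\le c\|u'-u\|_{L^1}$. Finally, (2.2) and Fubini's theorem give the exact formula

$$
\mathcal J(u',h')-\mathcal J(u,h)=\int\big[\mathcal H^p(y',u',h')-\mathcal H^p(y,u,h)-\mathcal H^p_y(y,u,h)(y'-y)\big]dm. \tag{2.5}
$$

## 3. Switching sets and the accessory problem

Fix $u_0\in\mathcal U$, with state $y_0$ and adjoint state $p_0$ at $h_0$, and write $\mathcal H=\mathcal H^{p_0}$. Derivatives without arguments are evaluated at $(y_0,u_0,h_0)$. Put

$$
\delta f(u)=f(X,y_0,u,h_0)-f(X,y_0,u_0,h_0),\qquad E(X,u)=\delta\mathcal H(u).
$$

Fix $r_0>0$. A value $u\in U(X)$ is called *near* if $|u-u_0(X)|\le r_0$, and *remote* otherwise. Let $M(u)$ be the set on which a control $u$ is remote. Define

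$$
\mathcal E(u,P)=\int_PE(X,u(X))\,dX,\qquad \mathcal E(u)=\mathcal E(u,Q),
$$

$$
d(X)=\min\Big\{1,\inf_{u\text{ remote}}E(X,u)\Big\}.
$$

Thus $d$ is the cost of switching at $X$. Set $q_\tau(X,v)=\tau^{-2}E(X,u_0+\tau v)$ if $u_0+\tau v$ is near, and $q_\tau(X,v)=+\infty$ otherwise.

**(H1)** (*Nondegenerate minimizers*) There is $\gamma>0$ such that, for a.a. $X$, we have $E(X,\cdot)\ge0$ on $U(X)$ and $E(X,u)\ge\gamma|u-u_0|^2$ for near $u$. For a.a. $X$, the functions $q_\tau(X,\cdot)$ epi-converge to some $q(X,\cdot)$ as $\tau\downarrow0$.

Epi-convergence means that $\liminf q_{\tau_n}(v_n)\ge q(v)$ whenever $\tau_n\to0$ and $v_n\to v$, and that $q_{\tau_n}(v_n)\to q(v)$ for a suitable $v_n\to v$. The limit $q$ is a normal integrand [18, Chapter 14]. It is positively homogeneous of degree two, $q(0)=0$, and $q(v)\ge\gamma|v|^2$.

If $U(X)$ is a finite union of polytopes, epi-convergence follows from Taylor's formula. Then $q(v)=\frac12\mathcal H_{uu}(v,v)$ for tangent directions with $\mathcal H_uv=0$, and $q(v)=+\infty$ for all other $v$.

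**(H2)** (*Regular part of the switching set*) There are an open, possibly empty, set $O\subset Q$ and continuous functions $\sigma,u^+,u^-$ on $O$ with the following properties.

- **(a)** $\nabla_x\sigma$ exists, is continuous and does not vanish.
- **(b)** Almost everywhere on $\{\pm\sigma>0\}$ we have $u_0=u^\pm$, the value $\hat u:=u^\mp$ is remote, and $d=E(\hat u)=|\sigma|$.
- **(c)** $\sup\{|u-\hat u(X)|: u\text{ remote},\ E(X,u)\le\theta\}\to0$ as $\theta\downarrow0$, essentially uniformly on compact subsets of $O$. Here $\sup\emptyset=0$.
- **(d)** The jumps $[f]=f(X,y_0,u^-,h_0)-f(X,y_0,u^+,h_0)$ of $f=a,\mathcal H_y,\mathcal H_h$ are continuous on $O$, the last one in the norm of $H^*$.

We also write $[u]=u^--u^+$, so that $|[u]|\ge r_0$.

**(H3)** (*Hardy inequality and negligible singular part*)

- **(a)** $\mathcal I(M)\le c\int_Md\,dX$ for all measurable $M\subset Q$.
- **(b)** $\inf_C\limsup_{\theta\downarrow0}\theta^{-1}|\{d\le\theta\}\setminus C|=0$, where $C$ runs over the compact subsets of $O$.

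For uniform estimates we will use the stronger transversality condition

**(TR)** $\ |\{d\le\theta\}\cap B(X,r)|\le c\,\theta r^{N+1}$ for all $X$ and all $r,\theta>0$.

Let $\Lambda$ be the set of points of $\overline Q$ in no neighborhood of which $d$ is essentially bounded away from zero. The next result shows that (H3) allows junctions, contact with the boundary, and changes of topology.

**Proposition 3.1.** *Condition (TR) implies (H3)(a). Further, suppose that near each $\bar X\in\Lambda$ we have $d\ge c\min_i|\sigma_i|$. Here the finitely many $\sigma_i$ are defined in a neighborhood of $\bar X$ in $\mathbb R^{N+1}$, and each is of one of two types:*

*(R) $\sigma_i$ and $\nabla_x\sigma_i$ are continuous, and $\nabla_x\sigma_i\ne0$;*

*(M) $\sigma_i\in C^2$, and at $\bar X$ we have $\sigma_i=0$, $\nabla_x\sigma_i=0$, $\partial_t\sigma_i\neq0$, $\det D_x^2\sigma_i\ne0$.*

*Then (H3)(a) holds. If only type (R) occurs, (TR) holds. If almost every time section of $\Lambda\setminus O$ has zero $(N-1)$-dimensional measure, (H3)(b) holds.* ◊

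**Proof.** Under (TR), every ball $B$ of radius $r$ satisfies $|M\cap B|\le c\theta r^{N+1}+\theta^{-1}\int_{M\cap B}d$. Optimizing in $\theta$ gives $|M\cap B|^2\le cr^{N+1}\int_{M\cap B}d$. Inserting this in (2.3) for $r\le4\eta$, we obtain

$$
\mathcal I(M)\le c\eta\int_Md\,dX+\eta^{-N}|M|^2. \tag{3.1}
$$

The last term is absent if $\eta\ge\operatorname{diam}Q$. This gives (H3)(a).

A function of type (R) satisfies (TR) locally, with $|\sigma_i|$ in place of $d$. To see this, integrate first in a variable $x_j$ with $D_j\sigma_i\neq0$.

For type (M), the functions $s^{-2}\sigma_i(\bar x+sx,\bar t+s^2t)$ converge in $C^1$, as $s\downarrow0$, to $\partial_t\sigma_i(\bar X)t+\frac12D_x^2\sigma_i(\bar X)(x,x)$. This polynomial and its spatial gradient have no common zero on $\{\frac12\le|X|\le1\}$. So the rescaled functions satisfy (TR) on this annulus, uniformly for small $s$.

Let $M$ lie near $\bar X$, let $M_j$ be its part where $2^{-j-1}<|X-\bar X|\le2^{-j}$, and put $e_j=\int_{M_j}|\sigma_i|$. Both $\mathcal I(M_j)$ and $e_j$ scale like $s^{N+4}$. Hence $\mathcal I(M_j)\le ce_j$ and $|M_j|^2\le c2^{-jN}e_j$. For $j'\ge j+2$ it follows that

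$$
\mathcal I(M_j,M_{j'})\le c2^{jN}|M_j||M_{j'}|\le c2^{-(j'-j)N/2}\sqrt{e_je_{j'}}.
$$

Adjacent annuli are covered by Lemma 2.1(i). Summation gives $\mathcal I(M)\le c\int_M|\sigma_i|$.

Away from $\Lambda$ we have $\mathcal I(M)\le c|M|\le c\int_Md$. A finite covering and Lemma 2.1(i) now prove (H3)(a). The same covering proves the assertion on (TR).

Finally, $(2\theta)^{-1}1_{\{|\sigma_i|\le\theta\}}dX$ converges vaguely to a measure $\mu_i$ without atoms. This follows by taking $\sigma_i$ as a coordinate in place of some $x_j$ or of $t$. Except at the point $\bar X$ in case (M), $d\mu_i=|\nabla_x\sigma_i|^{-1}dS_xdt$ on $\{\sigma_i=0\}$. For small $\theta$, the set $\{d\le\theta\}$ lies, up to a null set, in any prescribed closed neighborhood of $\Lambda$. By upper semicontinuity on compact sets, the infimum in (H3)(b) is bounded by a finite sum of terms $c\mu_i(\Lambda\setminus O)$. These terms vanish. □

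From now on (H1)–(H3) are assumed. By (H1), (H3)(a) and Lemma 2.1(i),

$$
\|u-u_0\|_{L^1}^2\le c\,\mathcal E(u). \tag{3.2}
$$

Let $S=\{X\in O\mid\sigma=0\}$ and $d\mu=|\nabla_x\sigma|^{-1}dS_xdt$ on $S$. Taking $\sigma$ as a local coordinate, we find

$$
\frac1\tau\int_OF\Big(X,\frac{\sigma(X)}\tau\Big)dX\to\int_S\int_{\mathbb R}F(X,s)\,ds\,d\mu\qquad(\tau\downarrow0) \tag{3.3}
$$

for bounded Borel $F$ that have compact support in $O\times\mathbb R$ and are continuous $(\mu\otimes ds)$-a.e.

For $\phi\in C_c(O)$, let $M^\tau(\phi)$ be the layer on which $\sigma$ lies strictly between $0$ and $\tau\phi$. By (3.3),

$$
\frac{1_{M^\tau(\phi)}}\tau dX\to|\phi|\mu,\qquad \frac{\operatorname{sgn}\sigma\,1_{M^\tau(\phi)}}\tau dX\to\phi\mu,\qquad \frac1{\tau^2}\int_{M^\tau(\phi)}d\,dX\to\frac12\|\phi\|^2_{L^2(\mu)}. \tag{3.4}
$$

Now (H3)(a), lower semicontinuity and density give

$$
\mathcal I(\rho\mu)\le c\|\rho\|^2_{L^2(\mu)}\qquad\text{for all }\rho\in L^2(\mu). \tag{3.5}
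$$

In particular, $\mu$ is finite.

The accessory problem has two controls, $v\in L^2(Q;\mathbb R^l)$ and $\rho\in L^2(\mu)$, whose norms are written without subscripts. The second control displaces the surface $\{\sigma=0\}$ to $\{\sigma=\rho\}$. For $g\in H$, define the linearized state and adjoint state $z,\pi\in Y$ by

$$
\begin{aligned}
z&=-K\big((a_yz+a_uv+a_hg)m+[a]\rho\mu\big),\\
\pi&=K^*\big((-a_y\pi+\mathcal H_{yy}z+\mathcal H_{yu}v+\mathcal H_{yh}g)m+[\mathcal H_y]\rho\mu\big).
\end{aligned} \tag{3.6}
$$

The accessory problem is

$$
(\mathrm L_g)\qquad\text{minimize }\ \mathcal K_g(v,\rho)=\Psi(v,\rho)+\mathcal B_g(v,\rho),
$$

where

$$
\Psi(v,\rho)=\int_Qq(X,v)\,dX+\tfrac12\|\rho\|^2,
$$

$$
\mathcal B_g(v,\rho)=\int\big(\tfrac12\mathcal H_{yy}z^2+z\mathcal H_{yu}v+z\mathcal H_{yh}g+v\cdot\mathcal H_{uh}g\big)dm+\int_S\rho\big([\mathcal H_y]z+[\mathcal H_h]g\big)d\mu.
$$

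Its infimum is denoted by $\kappa(g)$. On $S$, the function $z$ is defined by the right-hand side of (3.6). Thus

$$
\int_S\rho[\mathcal H_y]z\,d\mu=\mathcal R_0(\rho)-\int(a_yz+a_uv+a_hg)\,K^*([\mathcal H_y]\rho\mu)\,dm, \tag{3.7}
$$

where $\mathcal R_0(\rho)=-\int_S\rho[\mathcal H_y]K([a]\rho\mu)\,d\mu$ is the self-interaction of the surface.

By Lemma 2.1 and (3.5), $\mathcal B$ is a bounded quadratic form in $(v,\rho,g)$. The map $\rho\mapsto\int_S\rho[\mathcal H_h]d\mu\in H^*$ is compact, since $[\mathcal H_h]$ is an $L^2(\mu;H^*)$-limit of simple functions. Together with Lemma 2.1(ii) and (3.7), this gives the following property.

**(W)** Adding a weakly null sequence to $\rho$ changes $\mathcal B_g(v,\rho)-\mathcal R_0(\rho)$ by $o(1)$, uniformly for bounded $(v,\rho,g)$. For fixed $g$, the same holds for $v$.

For $u\in\mathcal U$ and measurable $P\subset M(u)$, put

$$
\mathcal R(u,P)=-\int_P\int_P\delta\mathcal H_y(u)(X)\,k(X,X')\,\delta a(u)(X')\,dX'dX.
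$$

By (H3)(a), $|\mathcal R(u,P)|\le c\,\mathcal E(u,P)$. Our second order condition is the following.

**(SC)** There is $\theta\in(0,1)$ such that

- **(a)** $\mathcal K_0(v,\rho)\ge\theta\,\Psi(v,\rho)$ for all $(v,\rho)$;
- **(b)** $\mathcal E(u,P)+\mathcal R(u,P)\ge\theta\,\mathcal E(u,P)-\theta^{-1}|P|^2$ for all $u\in\mathcal U$ and $P\subset M(u)$.

**Remark 3.2.** Suppose that (TR) holds, or that $\mathcal H_y$ does not depend on $u$. Then (SC)(b) is automatic, by (3.1) in the first case and because $\mathcal R=0$ in the second. Moreover, $\mathcal R_0$ is weakly sequentially continuous. Indeed, under (TR) the measure $\mu$ satisfies the hypothesis of Lemma 2.1(iii), so Schur's test applies to $k^\eta$.

If in addition $q(X,\cdot)$ is convex, (SC) reduces to $\mathcal K_0(v,\rho)>0$ for $(v,\rho)\neq0$. For if $\Psi=1$ and $\mathcal K_0\le1/n$ along a sequence, then a weak limit has $\Psi\le1$ and $\mathcal B_0\le-1$. It is therefore nonzero and has $\mathcal K_0\le0$. ◊

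The rest of the argument has three steps.

1. We pass from controls with $\mathcal E(u)=O(\tau^2)$ to accessory controls, isolating the part that concentrates.
2. We realize accessory controls by feasible controls.
3. We compare the two constructions, first to characterize growth and then to differentiate.

## 4. Approximation by the accessory problem

A sequence $(\tau_n,g_n,u_n)$ is called *admissible* if $0<\tau_n\to0$, $\|g_n\|\le1$, $u_n\in\mathcal U$ and $\mathcal E(u_n)\le c\tau_n^2$. The directions $g_n$ need not converge, which is essential for B-differentiability. Put $h_n=h_0+\tau_ng_n$ and

$$
M_n=M(u_n),\qquad \nu_n=\tau_n^{-1}1_{M_n}dX,\qquad v_n=\tau_n^{-1}(u_n-u_0)1_{Q\setminus M_n}.
$$

Then $\|v_n\|$, $\mathcal I(\nu_n)$ and $\nu_n(Q)$ are bounded.

**Lemma 4.1.** *Along a subsequence of any admissible sequence, $\operatorname{sgn}\sigma\,\nu_n$ converges vaguely in $O$ to $\rho\mu$ with $\rho\in L^2(\mu)$. Moreover, there are sets $P_n\subset M_n$ with $|P_n|=o(\tau_n)$ such that:*

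*(a) $\int\chi\,\delta f(u_n)\,d\nu_n\to\int_S\chi[f]\rho\,d\mu$ in norm, for $\chi\in C(\overline Q)$ and $f=u,a,\mathcal H_y,\mathcal H_h$;*

*(b) $\tau_n^{-2}\mathcal E(u_n,M_n\setminus P_n)\ge\frac12\|\rho\|^2+o(1)$;*

*(c) $\tau_n^{-2}\big(\mathcal R(u_n,M_n)-\mathcal R(u_n,P_n)\big)\to\mathcal R_0(\rho)$.* ◊

**Proof.** Exhaust $O$ by compact sets $C_j\subset\operatorname{int}C_{j+1}$, and put

$$
M_{n,j}=\{X\in M_n\cap C_j\mid E(u_n)\le j\tau_n\},\qquad e_{n,j}=\tau_n^{-2}\int_{M_{n,j}}d\,dX.
$$

For $R\le j$, the set $M_n\setminus M_{n,j}$ lies in the union of $\{E(u_n)>R\tau_n\}$ and $\{d\le R\tau_n\}\setminus C_j$. The first of these has measure at most $c\tau_n/R$. Hence (H3)(b) gives

$$
\lim_j\limsup_n\nu_n(M_n\setminus M_{n,j})=0. \tag{4.1}
$$

Pass to a subsequence on which $\operatorname{sgn}\sigma\,\nu_n\to\nu$ vaguely in $O$ and $e_{n,j}\to e_j$ for every $j$. Then $e_j\uparrow e<\infty$. Choose $j_n\to\infty$ so slowly that $e_{n,j_n}\to e$. Put $M_n'=M_{n,j_n}$ and $P_n=M_n\setminus M_n'$. By (4.1), $\nu_n(P_n)\to0$.

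For $\phi\in C_c(O)$, formula (3.3) yields

$$
\int_{M_n'}\phi\operatorname{sgn}\sigma\,d\nu_n-e_{n,j_n}\le\frac1{\tau_n}\int_O\Big(\phi\operatorname{sgn}\sigma-\frac{|\sigma|}{\tau_n}\Big)^+dX\to\frac12\|\phi\|^2_{L^2(\mu)}.
$$

Passing to the limit and rescaling $\phi$, we get $\int\phi\,d\nu\le\sqrt{2e}\,\|\phi\|_{L^2(\mu)}$. Thus $\nu=\rho\mu$ with $\frac12\|\rho\|^2\le e$, which proves (b).

For fixed $j$, (H2)(c) gives $\delta f(u_n)=\operatorname{sgn}\sigma\,[f]+o(1)$ uniformly on $M_{n,j}$. The jump $[f]$ is bounded. On compact sets it is a uniform limit of continuous functions with finite dimensional range. So (a) follows from vague convergence and (4.1).

The difference in (c) is an integral with respect to $\nu_n\otimes\nu_n$ over pairs with at least one point in $M_n'$. Split $k=k_\eta+k^\eta$ as in Lemma 2.1. By (a) and $\nu_n(P_n)\to0$, the $k_\eta$-part converges to the corresponding part of $\mathcal R_0(\rho)$. By (3.5), the latter tends to $\mathcal R_0(\rho)$ as $\eta\to0$.

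It remains to estimate the $k^\eta$-part. By (H2)(a),

$$
\nu_n(M_{n,j}\cap B(X,r))\le c_jr^{N+1}.
$$

So, by Lemma 2.1(iii), pairs with a point in $M_{n,j}$ contribute at most $c_j\eta$. By Lemma 2.1(i) and (H3)(a), pairs with a point in $M_n'\setminus M_{n,j}$ contribute at most $c(e_{n,j_n}-e_{n,j})^{1/2}$. Letting first $n\to\infty$, then $\eta\to0$, and then $j\to\infty$, we obtain (c). □

**Lemma 4.2.** *Let $\tau_n\to0$, and let $(F_n,F_n')$ be either $(q_{\tau_n},q)$ or $(q,q_{\tau_n})$. Suppose that $\int_QF_n(\xi_n)\le c$ and $|D_n|\to0$. Then there are $\xi_n'$, vanishing on $D_n$, such that $\|\xi_n'-\xi_n\|_{L^1}\to0$ and*

$$
\int_QF_n'(\xi_n')\,dX+\gamma\|\xi_n'-\xi_n\|^2\le\int_QF_n(\xi_n)\,dX+o(1).\qquad◊
$$

**Proof.** Put

$$
\beta_n(X)=\min_{w\in\mathbb R^l}\Big\{|w-\xi_n(X)|+\big(F_n'(X,w)-F_n(X,\xi_n(X))\big)^+\Big\},
$$

and select a measurable minimizer [18, Theorem 14.37].

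Fix $X$ and $R$, and consider the indices with $F_n(X,\xi_n(X))\le R$. Every subsequence has a further subsequence on which $\xi_n(X)$ converges, say to $\xi$. Then $q(X,\xi)\le\liminf F_n(X,\xi_n(X))$, and there are $w_n\to\xi$ with $F_n'(X,w_n)\to q(X,\xi)$. Hence $\beta_n(X)\to0$ along these indices. Since $|\{F_n(\xi_n)>R\}|\le c/R$, it follows that $\beta_n\to0$ in measure.

Choose $\epsilon_n\to0$ such that the measure of $D_n'=D_n\cup\{\beta_n>\epsilon_n\}$ tends to zero. Let $\xi_n'$ be the selected minimizer outside $D_n'$, and zero on $D_n'$. The assertions follow from $F_n\ge\gamma|\cdot|^2$, $F_n'(0)=0$ and $\|\xi_n\|_{L^1(D_n')}\le c|D_n'|^{1/2}$. □

Apply Lemma 4.2 to $\xi_n=v_n$, and use Lemma 4.1(b). We obtain a bounded sequence $w_n$ in $L^2$ with $\|w_n-v_n\|_{L^1}\to0$ and

$$
\tau_n^{-2}\big(\mathcal E(u_n)-\mathcal E(u_n,P_n)\big)\ge\Psi(w_n,\rho)+\gamma\|v_n-w_n\|^2+o(1). \tag{4.2}
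$$

The quantity to be differentiated and its linearization are

$$
\Xi(u,h)=\big(y,\ p,\ (u-u_0)1_{Q\setminus M(u)},\ (u-u_0)1_{M(u)}\big),\qquad \Theta(v,\rho,g)=\big(z,\ \pi,\ v,\ [u]\rho\mu\big).
$$

They take values in

$$
\mathcal X=Y\times Y\times L^2(Q;\mathbb R^l)\times\operatorname{Lip}(\overline Q;\mathbb R^l)^*,
$$

which carries the sum norm. Write $\Xi_0=\Xi(u_0,h_0)$. The Lagrangian at the reference triple is

$$
\mathcal L(h)=\mathcal J(u_0,h_0)+\int\big[\mathcal H(y_0,u_0,h)-\mathcal H(y_0,u_0,h_0)\big]dm.
$$

We put $\Delta_n=\tau_n^{-2}\big(\mathcal J(u_n,h_n)-\mathcal L(h_n)\big)$.

**Proposition 4.3.** *Consider the subsequence of Lemma 4.1. If $w_n$ is bounded in $L^2$ and $\|w_n-v_n\|_{L^1}\to0$, then*

$$
\Delta_n=\tau_n^{-2}\big(\mathcal E(u_n)+\mathcal R(u_n,P_n)\big)+\mathcal B_{g_n}(w_n,\rho)+o(1), \tag{4.3}
$$

$$
\big\|\tau_n^{-1}(\Xi(u_n,h_n)-\Xi_0)-\Theta(w_n,\rho,g_n)\big\|_{\mathcal X}\le\|v_n-w_n\|+o(1).\qquad◊ \tag{4.4}
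$$

**Proof.** Let $(y_n,p_n)$ correspond to $(u_n,h_n)$. By (2.4) and (3.2), they converge uniformly to $(y_0,p_0)$. Below, $\omega_n\ge0$ denotes uniformly bounded functions that tend to zero in $m$-measure.

The quotient $z_n=(y_n-y_0)/\tau_n$ satisfies

$$
z_n=-K\big(f_nm+\delta a(u_n)\nu_n\big), \tag{4.5}
$$

where, by (A2),

$$
|f_n-(a_yz_n+a_uv_n+a_hg_n)|\le\omega_n(|z_n|+|v_n|+1).
$$

In particular, $f_n=\lambda_nz_n+O(|v_n|+1)$ with $\lambda_n$ uniformly bounded. Hence $z_n$ and $f_n$ are bounded in $Y$. By Lemma 2.1, $z_n$ is relatively compact in $Y$, and $\int|z_n|\,d\nu_n\le c$.

The remainder in $f_n$ and the difference $v_n-w_n$ are bounded in $L^2$ and tend to zero in $L^1$. So they are weakly null. Let $\tilde z_n$ solve (3.6) for $(w_n,\rho,g_n)$. Lemmas 2.1(ii) and 4.1(a) give $z_n-\tilde z_n\to0$ in $Y$.

The quotient $\pi_n=(p_n-p_0)/\tau_n$ satisfies

$$
\pi_n+K^*\big(a_y(y_n,u_n,h_n)\pi_nm\big)=K^*\big(\tau_n^{-1}(\mathcal H_y(y_n,u_n,h_n)-\mathcal H_y)m\big).
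$$

The same argument applies, with $\mathcal H_y$ expanded in place of $a$. The last component of $\Xi$ is covered by Lemma 4.1(a), since Lipschitz functions embed compactly in $C(\overline Q)$. This proves (4.4).

By (2.5), $\tau_n^2\Delta_n$ is the integral of

$$
\big[\mathcal H(y_n,u_n,h_n)-\mathcal H(y_n,u_0,h_n)\big]+\big[\mathcal H(y_n,u_0,h_n)-\mathcal H(y_0,u_0,h_n)-\tau_n\mathcal H_yz_n\big].
$$

The second bracket equals $\tau_n^2(\frac12\mathcal H_{yy}z_n^2+z_n\mathcal H_{yh}g_n)$, up to $o(\tau_n^2)(z_n^2+1)$. Outside $M_n$, the first bracket equals

$$
E(u_n)+\tau_n^2\big(z_n\mathcal H_{yu}v_n+v_n\cdot\mathcal H_{uh}g_n\big)+\tau_n^2\,O\big(\omega_n|v_n|(|z_n|+1)\big).
$$

On $M_n$, it equals

$$
E(u_n)+\tau_n\big(\delta\mathcal H_y(u_n)z_n+\delta\mathcal H_h(u_n)g_n\big)+o(\tau_n)(|z_n|+1).
$$

By compactness of $z_n$, we have $\omega_n(|z_n|+1)\to0$ in $Y$. Also $\int(|z_n|+1)d\nu_n\le c$. So all remainders integrate to $o(\tau_n^2)$. In the integrals with respect to $m$, we may replace $(z_n,v_n)$ by $(\tilde z_n,w_n)$. For the term with $\mathcal H_{uh}g_n$, this uses its boundedness in $L^\infty$ and $\|v_n-w_n\|_{L^1}\to0$.

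The term with $\delta\mathcal H_h$ is handled by Lemma 4.1(a). Finally, by (4.5),

$$
\int\delta\mathcal H_y(u_n)z_n\,d\nu_n=\tau_n^{-2}\mathcal R(u_n,M_n)-\int f_n\,K^*\big(\delta\mathcal H_y(u_n)\nu_n\big)dm.
$$

The last potential converges strongly in $Y$ to $K^*([\mathcal H_y]\rho\mu)$. Lemma 4.1(c) and (3.7) now give (4.3). □

**Proposition 4.4.** *Let $\tau_n\to0$, $\|g_n\|\le1$ and $\Psi(w_n,\rho)\le c$. Along a subsequence there is an admissible sequence $(\tau_n,g_n,u_n)$ for which (4.3) and (4.4) hold with the given $w_n$ and $\rho$. Moreover, $\mathcal R(u_n,P_n)=o(\tau_n^2)$ and*

$$
\tau_n^{-2}\mathcal E(u_n)+\gamma\|v_n-w_n\|^2\le\Psi(w_n,\rho)+o(1).\qquad◊ \tag{4.6}
$$

**Proof.** Approximate $\rho$ in $L^2(\mu)$ by functions from $C_c(O)$. By (3.4) and a diagonal choice, there are layers $M_n\subset O$ such that

$$
\tau_n^{-2}\int_{M_n}d\,dX\to\tfrac12\|\rho\|^2,\qquad \tau_n^{-1}\operatorname{sgn}\sigma\,1_{M_n}dX\to\rho\mu\ \text{ vaguely}.
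$$

By (H3)(a), $|M_n|\to0$. Apply Lemma 4.2 with $(F_n,F_n')=(q,q_{\tau_n})$, $\xi_n=w_n$ and $D_n=M_n$, and call the result $v_n$. Put $u_n=\hat u$ on $M_n$ and $u_n=u_0+\tau_nv_n$ elsewhere. Then $u_n\in\mathcal U$, $M(u_n)=M_n$, and (4.6) holds.

The density produced by Lemma 4.1 is the given $\rho$. Part (b) of that lemma forces $\mathcal E(u_n,P_n)=o(\tau_n^2)$, and hence $\mathcal R(u_n,P_n)=o(\tau_n^2)$. It remains to apply Proposition 4.3. □

## 5. Differentiability for the nonlinear problem

We first show that (SC) is exactly quadratic growth in the strong sense.

**Proposition 5.1.** *Under (A1)–(A3) and (H1)–(H3), the following are equivalent.*

*(i) Condition (SC) holds.*

*(ii) There is $\epsilon>0$ such that*

$$
\mathcal J(u,h)\ge\mathcal L(h)+\epsilon\,\mathcal E(u)-\epsilon^{-1}\|h-h_0\|^2 \tag{5.1}
$$

*whenever $\|h-h_0\|\le\epsilon$ and the state of $(u,h)$ satisfies $\|y-y_0\|_\infty\le\epsilon$.*

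*(iii) There is $\epsilon>0$ such that $\mathcal J(u,h_0)\ge\mathcal J(u_0,h_0)+\epsilon\,\mathcal E(u)$ whenever $\|y-y_0\|_\infty\le\epsilon$.* ◊

**Proof.** (i)⇒(ii). Suppose that $(u_n,h_n)$ violates (ii) with $\epsilon=1/n$. By (2.5),

$$
\mathcal J(u_n,h_n)-\mathcal L(h_n)=\mathcal E(u_n)+O(1/n),
$$

so $\mathcal E(u_n)\to0$. Put $\tau_n^2=\mathcal E(u_n)+\|h_n-h_0\|^2>0$ and $g_n=(h_n-h_0)/\tau_n$. This sequence is admissible, and $\Delta_n<1/n-n\|g_n\|^2$.

Along a subsequence, $\Delta_n$ is bounded by (4.3). Hence $g_n\to0$ and $\tau_n^{-2}\mathcal E(u_n)\to1$. Now (4.3), (SC), $|P_n|=o(\tau_n)$ and (4.2) give

$$
\Delta_n\ge1-(1-\theta)\big(\tau_n^{-2}\mathcal E(u_n,P_n)+\Psi(w_n,\rho)\big)+o(1)\ge\theta+o(1).
$$

This is a contradiction.

The implication (ii)⇒(iii) is immediate.

(iii)⇒(i). We may assume $\epsilon<1$. Given $(v,\rho)$ with finite $\Psi$, apply Proposition 4.4 with $w_n=v$ and $g_n=0$. Then

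$$
0\le\Delta_n-\epsilon\tau_n^{-2}\mathcal E(u_n)\le(1-\epsilon)\Psi(v,\rho)+\mathcal B_0(v,\rho)+o(1).
$$

This proves (SC)(a).

Suppose that (SC)(b) fails for every $\theta=1/n$. Resetting the control to $u_0$ outside the offending set, we obtain $u_n$ with $v_n=0$ and

$$
\mathcal E(u_n)+\mathcal R(u_n,M_n)<\mathcal E(u_n)/n-n|M_n|^2.
$$

Then $n|M_n|^2\le c\,\mathcal E(u_n)\le c|M_n|$. So $\tau_n^2:=\mathcal E(u_n)$ is positive and tends to zero, and $|M_n|=o(\tau_n)$. Thus $\rho=0$ in Lemma 4.1. Part (c) of that lemma and (4.3), with $g_n=0$ and $w_n=0$, give $\Delta_n\le o(1)$. But (iii) gives $\Delta_n\ge\epsilon$. □

Assume (SC), and fix $\epsilon$ as in (5.1). The local value function is

$$
\mathcal J^0(h)=\inf\{\mathcal J(u,h)\mid u\in\mathcal U,\ \|y-y_0\|_\infty\le\epsilon\},
$$

and its minimizers are called *local solutions*. Write $g=h-h_0$. We use three notions.

- A family of controls $u_h$, feasible for this infimum and with $u_{h_0}=u_0$, is *asymptotically optimal* if $\mathcal J(u_h,h)\le\mathcal J^0(h)+o(\|g\|^2)$.
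- A family $(v^g,\rho^g)$ is *asymptotically optimal* if $\mathcal K_g(v^g,\rho^g)\le\kappa(g)+o(\|g\|^2)$.
- The problems $(\mathrm L_g)$ are *uniformly well posed* if the following holds for all unit vectors $g_n$: any two sequences along which $\mathcal K_{g_n}-\kappa(g_n)\to0$ have a difference tending to zero in $L^2(Q;\mathbb R^l)\times L^2(\mu)$.

We can now state the principal result.

**Theorem 5.2.** *Let (A1)–(A3), (H1)–(H3) and (SC) hold.*

*(i) As $g\to0$ in $H$,*

$$
\mathcal J^0(h_0+g)=\mathcal L(h_0+g)+\kappa(g)+o(\|g\|^2). \tag{5.2}
$$

*(ii) For every asymptotically optimal family $u_h$ there is an asymptotically optimal family $(v^g,\rho^g)$, and conversely, such that*

$$
\Xi(u_h,h)=\Xi_0+\Theta(v^g,\rho^g,g)+o(\|g\|)\quad\text{in }\mathcal X. \tag{5.3}
$$

*(iii) The map $h\mapsto\Xi(u_h,h)\in\mathcal X$ is B-differentiable at $h_0$ for every asymptotically optimal family if and only if the problems $(\mathrm L_g)$ are uniformly well posed. In that case $(\mathrm L_g)$ has a unique solution $(v_g,\rho_g)$, and the B-differential is $\Theta(v_g,\rho_g,g)$.* ◊

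**Proof.** By (SC)(a),

$$
\mathcal K_g\ge\theta\Psi-c\|g\|\Psi^{1/2}-c\|g\|^2.
$$

Hence $|\kappa(g)|\le c\|g\|^2$, and $\Psi$ is bounded along minimizing sequences, uniformly for $\|g\|=1$. Take arbitrary $\tau_n\to0$ and unit vectors $g_n$, and put

$$
V_n=\tau_n^{-2}\big(\mathcal J^0(h_n)-\mathcal L(h_n)\big).
$$

We pass to subsequences without changing notation.

*Step 1.* Let $\mathcal K_{g_n}(w_n,\rho_n)\le\kappa(g_n)+o(1)$, with $\rho_n\rightharpoonup\rho$. By (W) and the boundedness of the form $\mathcal R_0$,

$$
\mathcal K_{g_n}(w_n,\rho_n)=\mathcal K_{g_n}(w_n,\rho)+\mathcal K_0(0,\rho_n-\rho)+o(1)\ge\kappa(g_n)+\tfrac\theta2\|\rho_n-\rho\|^2+o(1).
$$

So $\rho_n\to\rho$ strongly. Proposition 4.4 provides controls $u_n$ whose states tend uniformly to $y_0$, and

$$
V_n\le\Delta_n\le\kappa(g_n)-\gamma\|v_n-w_n\|^2+o(1). \tag{5.4}
$$

*Step 2.* Let instead $u_n$ be feasible controls with $\Delta_n\le V_n+o(1)$. By (5.4), $V_n\le c$. So (5.1) shows that the sequence is admissible. From (4.2), (4.3) and (SC)(b) we obtain $w_n$ and $\rho$ such that

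$$
V_n\ge\mathcal K_{g_n}(w_n,\rho)+\gamma\|v_n-w_n\|^2+o(1). \tag{5.5}
$$

*Step 3.* Inequalities (5.4) and (5.5) give $V_n-\kappa(g_n)\to0$. Since the sequences were arbitrary, (i) follows. In both steps we now see that the constructed sequence is optimal up to $o(1)$, and that $\|v_n-w_n\|\to0$. Thus the left-hand side of (4.4) tends to zero.

Given a family of either kind, choose its partner at $g\ne0$ as follows. Add the partner's optimality defect divided by $\|g\|^2$ to the norm of the remainder in (5.3) divided by $\|g\|$, and minimize this sum up to an error $\|g\|$. We have shown that every sequence $g\to0$ has a subsequence on which the sum tends to zero. This proves (ii).

*Step 4.* Assume uniform well-posedness. For fixed $g\neq0$, minimizing sequences are Cauchy, and $\mathcal K_g$ is lower semicontinuous by Fatou's lemma. So a unique solution exists. For $g=0$ the unique solution is zero, by (SC)(a). The solution is positively homogeneous in $g$, and every asymptotically optimal family $(v^g,\rho^g)$ differs from it by $o(\|g\|)$. Now (5.3) gives B-differentiability.

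Conversely, suppose that all asymptotically optimal families are B-differentiable. Given two of them, form a third by using the first when $\|g\|$ is rational and the second otherwise. Differentiating along rays shows that the three derivatives agree. Hence the values of $\Xi$ on any two families differ by $o(\|g\|)$.

Let $(w_n,\rho_n)$ and $(w_n',\rho_n')$ be two sequences as in the definition of uniform well-posedness. Divide them by $n$, assign them to the parameters $g_n/n$, and extend them to asymptotically optimal families. By (ii),

$$
\Theta(w_n-w_n',\rho_n-\rho_n',0)\to0.
$$

Thus $w_n-w_n'\to0$ in $L^2$, and $[u](\rho_n-\rho_n')\mu\to0$ in the dual norm. By Step 1, $\rho_n$ and $\rho_n'$ are relatively compact in $L^2(\mu)$. Since $|[u]|\ge r_0$, it follows that $\rho_n-\rho_n'\to0$. □

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, each of the following implies uniform well-posedness, and hence B-differentiability:*

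*(a) $\mathcal K_0$ is strongly convex;*

*(b) $\dim H<\infty$, the functions $q(X,\cdot)-\gamma'|\cdot|^2$ are convex for some $\gamma'>0$, and each $(\mathrm L_g)$ has at most one solution.*

*If almost every $q(X,\cdot)$ is a quadratic form on a subspace and is infinite outside it, then (a) holds and the derivative is a Fréchet derivative.* ◊

**Proof.** Case (a) is immediate, since $\mathcal K_g-\mathcal K_0$ is affine.

In case (b), let $\mathcal K_{g_n}(w_n,\rho_n)-\kappa(g_n)\to0$. Along a subsequence, $g_n\to g$ and $w_n\rightharpoonup w$, and $\rho_n\to\rho$ by Step 1 above. The sequence is minimizing for $\mathcal K_g$. By (W) and weak lower semicontinuity, $(w,\rho)$ solves $(\mathrm L_g)$ and $\int q(w_n)\to\int q(w)$. The convexity assumption then gives $\|w_n\|\to\|w\|$. So the convergence is strong, and the limit is determined by $g$.

In the last case, $\mathcal K_0$ is a coercive quadratic form on a linear subspace. Its solution map $g\mapsto(v_g,\rho_g)$ is therefore linear and bounded. □

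For scalar box constraints, the convexity requirement in (b) follows from (H1). We now turn to exact solutions.

**Lemma 5.4.** *Let the assumptions of Theorem 5.2 hold, and let $h$ be close to $h_0$. Every local solution minimizes its Hamiltonian $\mathcal H^p(X,y,\cdot,h)$ over $U(X)$ for a.a. $X$.*

*Along a subsequence of any minimizing sequence, the states and adjoint states converge uniformly to a pair $(y,p)$. This pair tends to $(y_0,p_0)$ as $h\to h_0$. If its Hamiltonian has a unique minimizer over $U(X)$ for a.a. $X$, then a local solution exists.* ◊

**Proof.** For a minimizing sequence $u^i$, (5.1) and (5.2) give $\mathcal E(u^i)\le c\|g\|^2+o(1)$. By (2.4) and (3.2), the states and adjoint states $(y^i,p^i)$ are uniformly close to $(y_0,p_0)$. In particular, $\|y^i-y_0\|_\infty\le\epsilon/2$ for large $i$. Compactness follows from Lemma 2.1(iii).

If $u'$ differs from $u^i$ only on a set $P$, then (2.4), (2.5) and the $L^1$ estimate give

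$$
\mathcal J(u',h)-\mathcal J(u^i,h)=\int_P\big[\mathcal H^{p^i}(y^i,u',h)-\mathcal H^{p^i}(y^i,u^i,h)\big]dX+O\big(|P|^{1+1/(N+2)}\big).
$$

Hence the amount by which $u^i$ fails to minimize its Hamiltonian tends to zero in measure. Otherwise, a change on a set of fixed small measure would lower the cost by a fixed amount.

For a constant sequence, this is the first assertion. If the limiting minimizer is unique, a subsequence of $u^i$ converges to it a.e., and the limit is a local solution. □

**Theorem 5.5.** *In addition to the assumptions of Theorem 5.2, let (TR) hold, and let $u_h$ be a local solution for each $h$ near $h_0$. Then*

$$
\|y_h-y_0\|_\infty+\|p_h-p_0\|_\infty+\|u_h-u_0\|_{L^\infty(Q\setminus M(u_h))}\le c\|h-h_0\|. \tag{5.6}
$$

*If the problems $(\mathrm L_g)$ are uniformly well posed, the first three components of $\Xi(u_h,h)$ are B-differentiable at $h_0$ in $C(\overline Q)\times C(\overline Q)\times L^s$, for every $s<\infty$.* ◊

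**Proof.** Put $\varsigma=\|y_h-y_0\|_\infty+\|p_h-p_0\|_\infty+\|g\|$. Comparing $u_h$ with $u_0$ in the minimum condition of Lemma 5.4, we get $E(u_h)\le c\varsigma|u_h-u_0|$. Thus $|u_h-u_0|\le c\varsigma$ outside $M(u_h)$, and $d\le c\varsigma$ on $M(u_h)$. By (TR),

$$
\int_{Q\cap B(X,r)}|u_h-u_0|\,dX'\le c\varsigma r^{N+1}. \tag{5.7}
$$

Also, $\|u_h-u_0\|_{L^1}\le c\|g\|$ by (3.2), (5.1) and (5.2). So (2.4) and Lemma 2.1(iii) give

$$
\varsigma\le c\eta\varsigma+c(1+\eta^{-N})\|g\|.
$$

A small fixed $\eta$ yields (5.6).

By (5.7) and Lemma 2.1(iii), the quotients $(y_h-y_0)/\|g\|$ and $(p_h-p_0)/\|g\|$ lie in a fixed compact subset of $C(\overline Q)$. So do their limits along rays, which are the differentials in unit directions. On a compact set, smallness of differences in $Y$ implies smallness in $C(\overline Q)$. The quotients of the third component, and their limits, are bounded in $L^\infty$. Interpolation with $L^2$ completes the proof. □

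We next specialize to the setting of [14]. Let $l=1$ and $U(X)=[m_1(X),m_2(X)]$. Let $u_0$ be stationary, that is, $\mathcal H_u(u-u_0)\ge0$ on $U(X)$. With $z$ given by (3.6) for $\rho=0$ and $g=0$, put

$$
\mathcal Q(v)=\int\big(\mathcal H_{yy}z^2+2z\mathcal H_{yu}v+\mathcal H_{uu}v^2\big)dm.
$$

Condition (AC) requires $\alpha_0,\gamma_0>0$ such that $\mathcal Q(v)\ge\gamma_0\|v\|^2$ for all $v$ vanishing on $\{|\mathcal H_u|>\alpha_0\}$. By [14, (4.4)], it implies

$$
\mathcal H_{uu}\ge\gamma_0\quad\text{a.e. on }\{X\in Q:|\mathcal H_u|\le\alpha_0\}. \tag{5.8}
$$

The space $X^s$ of [14] measures the control in $L^s$. It measures the state and adjoint state by the $L^s(m)$-norms of their sources in (2.2).

**Corollary 5.6.** *In this setting, assume (A1)–(A3) and (5.8). Suppose that $\mathcal Q(v)>0$ for every $v\neq0$ that is a.e. tangent to $U(X)$ and satisfies $\mathcal H_uv=0$. Replace $U(X)$ by $U(X)\cap[u_0-r_0,u_0+r_0]$, with $r_0$ small.*

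*Then local solutions exist for $h$ near $h_0$, they satisfy $\|u_h-u_0\|_\infty\le c\|h-h_0\|$, and (5.2) holds. Every selection $(y_h,u_h,p_h)$ is B-differentiable at $h_0$ in $X^s$, $s<\infty$, provided that the problems $(\mathrm L_g)$ are uniformly well posed. This is the case under (AC), and also if $\dim H<\infty$ and each $(\mathrm L_g)$ has at most one solution.* ◊

**Proof.** For small $r_0$, stationarity and (5.8) give (H1). There are no remote values, so (H2), (H3) and (TR) hold with $d=1$ and $O=\emptyset$. Here $\mathcal K_0=\frac12\mathcal Q$ on the critical cone, and Remark 3.2 gives (SC).

For $(y,p,h)$ uniformly near $(y_0,p_0,h_0)$, the Hamiltonian is strictly monotone or strictly convex on the reduced interval. Lemma 5.4 therefore gives existence. Theorems 5.2 and 5.5 now apply, and Taylor expansion of the sources in (2.2) gives the assertion in $X^s$. Under (AC), $\mathcal K_0$ is strongly convex, so both final cases follow from Corollary 5.3. □

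The added bounds are inactive at $u_h$. Under (AC), these solutions therefore coincide with the locally unique stationary points of [15], and we recover the differentiability assertion of [14, Theorem 5.1]. It holds at nearby parameters as well, because (AC) persists with $\alpha_0/2$ and $\gamma_0/2$.

**Example 5.7.** Let $A=-\Delta$, $a=-u$, $b=0$, $U=[-1,1]$, $H=\mathbb R$ and $h_0=0$. Put

$$
\phi(x,t)=c_0\big(R^2-|x-\bar x|^2-(t-\bar t)^2\big),
$$

where the ball $\{\phi\ge0\}$ lies in $Q$ and $c_0>0$ is so small that $|\phi|\le\frac12$ on $Q$. Let $u_0=\operatorname{sgn}\phi$, let $y_0$ be its state, and take

$$
\psi=\tfrac12(y-y_0)^2+\beta(y-y_0)(u-u_0)+1-u^2-(\phi+h)u.
$$

Then $p_0=0$ and $E=1-u^2+|\phi|(1-uu_0)$.

Condition (H1) holds with $r_0=\gamma=1$, and $q$ is finite only at $v=0$. Condition (H2) holds with $O=Q\setminus\{x=\bar x\}$, $\sigma=2\phi$ and $u^\pm=\pm1$. The phase $u_0=1$ appears and vanishes at the two poles of the ball. These points are of type (M), so Proposition 3.1 gives (H3). The accessory problem is

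$$
\text{minimize }\ \tfrac12\|z\|^2_{L^2(Q)}+\int_S\big(\tfrac12\rho^2-2\beta\rho z+2g\rho\big)d\mu,\qquad z_t-\Delta z=-2\rho\mu,
$$

with homogeneous initial and boundary data.

For small $|\beta|$, (SC) holds by (H3)(a) and (3.5). Corollary 5.3 then gives Fréchet differentiability. For $g\ne0$ the linear term is nonzero, so $\kappa(g)<0$, and both $\rho_g$ and the derivative of the state are nonzero.

On the other hand, $|\mathcal H_u|\ge2$ in $Q$, so (AC) holds trivially. The branch of [14] is $u_h\equiv u_0$, with derivative zero. Its cost is $\mathcal L(h)$, which by (5.2) exceeds $\mathcal J^0(h)$ for small $h\ne0$.

For $\beta=0$, we have $\mathcal J(u,0)\ge\mathcal J(u_0,0)+\mathcal E(u)$ on all of $\mathcal U$. So $\mathcal J^0(h)$ is the global infimum for small $h$. It is also attained. Indeed, the limit $p$ in Lemma 5.4 solves $-p_t-\Delta p=y-y_0$, and interior regularity [12] makes it $C^1$-small near the sphere $\{\phi=0\}$. Hence $\phi+h-p\ne0$ a.e., and the Hamiltonian has the unique minimizer $\operatorname{sgn}(\phi+h-p)$. ◊
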